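# Finding Polynomial-Size Mean-Cut Discretizations When They Exist: Recourse Problems with Independent, Normally Perturbed Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive discretization bounds a two-stage stochastic program from below by splitting the range of the right-hand side into boxes and replacing each box by its conditional mean. If cuts are placed at conditional means, as Hiller proposed, it remains to choose the coordinate to cut. We give a randomized rule that is polynomial on every family of problems on which any choice of coordinates is. We assume complete recourse and $m$ independent right-hand sides, each normal or a bounded variable plus normal noise. Suppose that, for every $\varepsilon$, some sequence of such cuts reaches error $\varepsilon$ with $(mR/\varepsilon)^t$ cells, where $R$ measures the size of the first stage. Then, with probability $9/10$, our procedure reaches error $\delta$ with $(mRt/\delta)^{O(t^4\ln 2t)}$ cells and recourse evaluations. The implied constant depends only on the ratio of the bounded part to the noise. For arbitrary positive densities on a bounded interval, we show that no procedure based on recourse evaluations has the corresponding guarantee at a prescribed accuracy.

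## Introduction

Hiller [8] refines the expected value problem one cut at a time. A cut is specified by a cell, a coordinate (the partition index) and a cut point. His analysis leads to the conditional mean as the cut point and to a one-step criterion for the index. His aim is a procedure that discovers which random elements matter in which regions, so that the deterministic equivalent stays small. One-step gains do not always reveal this. For $(\xi_1+\xi_2-3/2)^+$ with uniform data on the unit square, every first cut gains nothing.

The question is most pressing when the number $m$ of random elements is large. Some problems then need exponentially many boxes, however they are chosen. Others have a small discretization, hidden among exponentially many possibilities. We ask whether a single rule can find a small discretization whenever one exists.

Refinement of conditional-mean bounds goes back to Huang, Ziemba and Ben-Tal [9]. Birge and Wets [1] and Frauendorfer and Kall [6] choose cuts by comparing dual multipliers within a cell. Later procedures add sampling [15] or sharper bounds [7]. We know of no guarantee for these methods relative to the best partition when $m$ grows. Adaptive partition methods [5], [17], [19] group realizations by their optimal multipliers. For continuous data this produces general polyhedral cells, whose probabilities require multivariate integration. Mirebeau and Cohen [11] prove asymptotic optimality of a greedy bisection for smooth convex functions of two variables.

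The closest high-dimensional results concern decision trees for Boolean functions. If a tree of size $s$ and logarithmic depth exists, greedy splitting finds one of size $s^{O(\log s)}$ at constant error [3], [18]. A search over several candidate splits takes time $(s/\varepsilon)^{O(\log((\log s)/\varepsilon))}$, up to a polynomial in the dimension [2]. Neither bound is polynomial.

We obtain a polynomial bound by using convexity. Assume complete recourse and independent right-hand sides, each normal or a bounded variable plus normal noise. Let $R$ be the diameter of the first stage and $\delta$ the desired error. If some sequence of mean cuts attains an error $\varepsilon=(\delta/mRt)^{\Theta(t)}$ with $\varepsilon^{-t}$ cells, our procedure attains error $\delta$, with probability $9/10$, using $(mRt/\delta)^{O(t^4\ln 2t)}$ cells and recourse evaluations. The comparison partition may also be any partition into that many boxes, provided each box restricts at most $t\ln(1/\varepsilon)$ variables.

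Sampling methods already estimate the optimal value in polynomial time [13]. A discretization gives something more, namely a lower bound that holds with certainty and can be checked by one linear program. Randomness affects only the quality of our bound. Our exponents are large, and we make no claim of practical speed.

The proof borrows several ideas. Counting progress against a hidden certificate comes from Blum and Impagliazzo [4], and hitting a hidden set by a weighted random choice from Pitt [16]. Mixing the coordinates of two random points is used by O'Donnell, Saks, Schramm and Servedio [14]. One estimate adapts Nazarov's argument for the Gaussian perimeter of convex sets [12], [10]. The new step is Theorem 3.1. It shows that two successive worst-case samples in a cell point to the coordinates that an unknown good partition still needs.

There are five sections. Section 1 states the problem and Section 2 the rule. Section 3 analyzes one selection, and Section 4 proves the main result, Theorem 4.2. Section 5 gives two examples, the second of which shows that Hiller's assumptions on the densities would not suffice.

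## Section 1: The Problem

We consider

$$(P)\qquad v=\min_{x\in X}F(x),\qquad F(x)=c\cdot x+E\,Q(\xi-Tx),$$

where $Q(z)=\min\{d\cdot y: Wy=z,\ y\ge0\}$ and $\xi\in\mathbb R^m$ has law $\mu$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1:** $Q$ is finite on $\mathbb R^m$ and 1-Lipschitz. The set $X$ is a nonempty polytope, and $\{(c\cdot x,Tx):x\in X\}$ has diameter at most $R$, where $R\ge1$.

**Assumption 2:** The components of $\xi$ are independent.

**Assumption 3:** Each $\xi_j$ has a density $f_j=e^{-V_j}$ with $V_j\in C^2$, $V_j''\le1$ and $|V_j'(s)-s|\le\kappa$ for all $s$.

Assumption 3 holds when $\xi_j=\zeta_j+G_j$, where $\zeta_j$ is any variable with $|\zeta_j|\le\kappa$ and $G_j$ is an independent standard normal. Indeed, $V_j'(s)=s-E[\zeta_j\mid\xi_j=s]$ and $V_j''(s)=1-\mathrm{Var}(\zeta_j\mid\xi_j=s)$. Other means and variances are handled by shifting and scaling rows, and the Lipschitz constant by scaling costs. We use only convexity and the Lipschitz bound of $Q$.

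Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. Numbered constants are fixed and also depend only on $\kappa$.

A **box** $B$ is a product of intervals $B_j$ of positive length, called its sides. Let $S(B)=\{j:B_j\ne\mathbb R\}$. Let $\mu_B$ be the conditional law on $B$, and $\bar\xi_B$ its mean. Null sets are ignored.

**Definition 1.1:** A partition of $\mathbb R^m$ into boxes has **complexity at most $k$** if it has at most $e^k$ boxes and $|S(B)|\le k$ for each. A **mean-cut partition** is obtained from $\mathbb R^m$ by repeatedly cutting one side of one cell at its conditional mean. The **depth** of a cell is the number of cuts leading to it.

A partition $\mathcal P$ gives the discretized problem

$$v(\mathcal P)=\min_{x\in X}F_{\mathcal P}(x),\qquad F_{\mathcal P}(x)=c\cdot x+\sum_{B\in\mathcal P}\mu(B)\,Q(\bar\xi_B-Tx).$$

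By Jensen's inequality, $F_{\mathcal P}\le F$, and refinement can only increase $F_{\mathcal P}$. We call $v-v(\mathcal P)$ the **error** of $\mathcal P$.

Until Theorem 4.2 we fix a decision $\hat x$ and put $q(z)=Q(z-T\hat x)$. A **recourse evaluation** at $u$ returns $q(u)$ and a subgradient $g(u)$, that is, an optimal dual multiplier, chosen measurably. Let $\ell_u(z)=q(u)+g(u)\cdot(z-u)$, so that $\ell_u\le q$. Define

$$\operatorname{gap}(\mathcal P)=F(\hat x)-F_{\mathcal P}(\hat x).$$

If an affine function $\ell_B\le q$ is chosen for each box, then

$$\operatorname{gap}(\mathcal P)\le\sum_{B\in\mathcal P}\int_B(q-\ell_B)\,d\mu,\tag{1.1}$$

with equality when $\ell_B=\ell_{\bar\xi_B}$ for every $B$.

We use exact real arithmetic. We assume that each marginal, restricted to an interval, can be sampled and that its probability and mean can be computed. Two lemmas record the consequences of Assumption 3 that we need.

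**Lemma 1.1:** We have $C^{-1}e^{-s^2}\le f_j(s)\le Ce^{-s^2/3}$ and $|E\xi_j|\le\kappa$. There are also constants $\omega\ge1$ and $\beta>0$, depending only on $\kappa$, such that every interval obtained from $\mathbb R$ by mean cuts has the following properties.

a) Each of its two children has conditional probability at least $\beta$.

b) If it is bounded, its length is at most $\omega$, and each child has at most $1-\beta$ times its length.

**Proof:** The density bounds follow from $|V_j(s)-V_j(0)-s^2/2|\le\kappa|s|$. The bound on the mean follows from $EV_j'(\xi_j)=0$. Together they give a) for $\mathbb R$.

Every right half-line that occurs is $(a,\infty)$ with $a\ge-\kappa$. Put $\sigma=1/(1+|a|)$. For $\tau\ge0$, the difference $V_j(a+\sigma\tau)-V_j(a)$ is within $\kappa\sigma\tau$ of $a\sigma\tau+\sigma^2\tau^2/2$. It is therefore at most $C(\tau+\tau^2)$. It is at least $\tau/2$ if $a\ge2\kappa+1$, and at least $\tau/C-C$ otherwise.

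The conditional density of $(\xi_j-a)/\sigma$ thus lies between $C^{-1}e^{-C(\tau+\tau^2)}$ and $Ce^{-\tau/C}$, and its mean lies in $[1/C,C]$. This proves a) for the half-line and shows that its bounded child has length at most $C\sigma$. Left half-lines are treated in the same way.

On that bounded child, $V_j$ varies by at most $C$. The same holds on every subinterval. Each further mean cut therefore leaves a fixed fraction of both length and probability on either side. ☒

**Lemma 1.2:** Let $f=e^{-V}$ be the joint density of any set of components. Then

$$f(z+h)\ge f(z)\exp\left(-h\cdot\nabla V(z)-|h|^2/2\right),\tag{1.2}$$

and $\Pr(n\cdot\nabla V>s)\le e^{-s^2/2}$ for every unit vector $n$ and $s>0$. Moreover, $\Phi(h)=Eq(\xi+h)$ has a 1-Lipschitz gradient.

**Proof:** Inequality (1.2) follows from $V_j''\le1$. Integrating it with $h=-sn$ gives $Ee^{sn\cdot\nabla V}\le e^{s^2/2}$, and Markov's inequality gives the tail bound.

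Since $E\nabla V=0$, (1.2) also bounds the relative entropy between the laws of $\xi+h$ and $\xi+h'$ by $|h-h'|^2/2$. By Pinsker's inequality, their densities are within $|h-h'|$ in $L^1$. Finally, $\nabla\Phi(h)=Eg(\xi+h)$ and $|g|\le1$. ☒

## Section 2: The Selection Rule

Fix an integer $M\ge\max(m,M_0)$, where $M_0$ is a sufficiently large constant, and put $L=\ln M$.

A cell $\Omega$ of a mean-cut partition is **regular** if none of its sides is a half-line. For a regular cell, let $w_j$ be the length of $\Omega_j$ if that side is bounded, and $w_j=1$ otherwise. We measure differences of multipliers by

$$\|a\|=\max\Big\{\sum_jw_j|a_j|y_j:\ y\ge0,\ \sum_jy_j^2\le L,\ y_j\le1\text{ if }\Omega_j\text{ is bounded}\Big\}.\tag{2.1}$$

This norm depends on the cell, is monotone in each $|a_j|$, and satisfies

$$\max_jw_j|a_j|\le\|a\|\le\omega\sqrt L\,|a|.\tag{2.2}$$

If $a$ is supported on bounded sides, then also $\|a\|\le\sum_j w_j|a_j|$.

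For $a\ne0$, fix a maximizer $y$ in (2.1) and define a probability distribution on the indices by

$$\pi^a(j)=w_j|a_j|y_j/\|a\|.$$

For a set $A$ of indices, $a_A$ is the vector $a$ with its entries outside $A$ set to zero.

**Lemma 2.1:** If $a\neq 0$ and $|h_j|\le w_j$ on every bounded side, then

$$|a_A\cdot h|\le\Big[\pi^a(A)+\Big(\frac{\pi^a(A)}L\sum_{j\in A}\frac{h_j^2}{w_j^2}\Big)^{1/2}\Big]\|a\|.\tag{2.3}$$

In particular, $\|a_A\|\le2\sqrt{\pi^a(A)}\,\|a\|$. There is also a constant $C_1$ such that, for every $a$ and independent $u,u'$ with law $\mu_\Omega$,

$$\Pr\big(|a\cdot(u-u')|>C_1\|a\|\big)\le M^{-20}.\tag{2.4}$$

**Proof:** Let $I$ be the set of bounded sides with $y_j=1$. For $j\in I$ we have $w_j|a_j|=\pi^a(j)\|a\|$.

The constraint $y\ge0$ can be dropped from (2.1) without changing the maximum. The optimality conditions then give $\tau\ge0$ such that $w_j|a_j|\ge\tau y_j$, with equality outside $I$, and $\tau L=\tau\sum_j y_j^2$. Hence $\tau L\le\|a\|$, and

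$$w_j^2a_j^2=\tau w_j|a_j|y_j\le\pi^a(j)\|a\|^2/L\qquad(j\notin I).$$

Summing over $A\cap I$ and applying Cauchy–Schwarz on $A\setminus I$ gives (2.3). The bound on $\|a_A\|$ follows by taking $h$ from the maximizer in (2.1) for $a_A$.

In (2.4), the indices in $I$ contribute at most $\|a\|$. The variables $(u_j-u_j')/w_j$ are independent, symmetric and uniformly subgaussian by Lemma 1.1. Since $\sum_{j\notin I}w_j^2a_j^2\le\|a\|^2/L$, the subgaussian tail bound completes the proof. ☒

The rule finds a sample point at which the current tangent plane is worst, moves to the tangent plane there, and repeats. It stops when the change in the multiplier is negligible or fails to shrink.

**ALGORITHM 1** (selection in a regular cell $\Omega$)

**Step 0:** Set $u^0=\bar\xi_\Omega$ and $i=1$.

**Step 1:** Draw $M^9$ fresh independent points from $\mu_\Omega$. Let $u^i$ be one that maximizes $q-\ell_{u^{i-1}}$ among them. Set $b^i=g(u^i)-g(u^{i-1})$.

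**Step 2:** If $\|b^i\|\le M^{-4}$, declare $\Omega$ closed and STOP.

**Step 3:** If $i\ge2$ and $\|b^i\|\ge\frac12\|b^{i-1}\|$, draw the partition index from $\frac12(\pi^{b^{i-1}}+\pi^{b^i})$ and STOP. Otherwise increase $i$ by one and return to Step 1.

We call each execution of Step 1 a **round**. Since $\|b^1\|\le2\omega\sqrt L$, there are at most $CL\le M$ rounds.

**ALGORITHM 2** (refinement to depth $D$)

**Step 0:** Start with the single cell $\mathbb R^m$, which represents the expected value problem.

**Step 1:** Take a cell that is not closed and has depth less than $D$. If there is none, STOP.

**Step 2:** If one of its sides is a half-line, cut that side at its conditional mean. We call this a **forced cut**. Otherwise call Algorithm 1 and, if an index is returned, cut that side at its conditional mean. Return to Step 1.

No cell ever has more than one half-line side. The result has at most $2^D$ cells and costs at most $2^DM^{11}$ recourse evaluations.

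## Section 3: Analysis of One Selection

In this section $20L\le k\le M$, and $\mathcal B$ is a partition of complexity at most $k$ with

$$\operatorname{gap}(\mathcal B)\le\varepsilon_0:=\exp(-C_0\sqrt{kL}).\tag{3.1}$$

The algorithms do not know $\mathcal B$. Let $B(z)$ be its box containing $z$. Let $\ell_B$ be the tangent plane at $\bar\xi_B$ and $\gamma_B$ its slope. The residual $\psi(z)=q(z)-\ell_{B(z)}(z)$ is nonnegative, and $E\psi(\xi)\le\varepsilon_0$.

For a box $B$ and $j\in S(B)$, let $d_j(s)$ be the smaller of 1 and the distance from $s$ to the finite endpoints of $B_j$. Put

$$\varphi_j(s)=1+s^2+\ln(1/d_j(s)).$$

Lemma 1.1 gives $Ee^{\varphi_j(\xi_j)/4}\le C$. By independence and Markov's inequality, there is a constant $C_2$ such that, for every box with $|S(B)|\le k$,

$$\Pr\Big(\sum_{j\in S(B)}\varphi_j(\xi_j)>C_2k\Big)\le e^{-2k}.\tag{3.2}$$

We now fix

$$C_3=1+\sqrt{1+4C_2},\qquad\lambda=C_1+20(C_1+C_3),$$

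$$\eta=M^{-10},\qquad\rho=L/k,\qquad r=2\lambda\omega\sqrt L.$$

The constant $C_0$ is chosen after these, and $M_0$ last.

Our first task is to show that, at most points, the plane of the containing box exceeds all the other planes by a margin proportional to the difference of slopes.

**Definition 3.1:** A point $z$, with $B=B(z)$ and $S=S(B)$, is **typical** if

(T1) $\psi(z)\le\eta$, $\ |g(z)-\gamma_B|\le\eta$, and $\max_jz_j^2\le100L$;

(T2) $\sum_{j\in S}\varphi_j(z_j)\le C_2k$;

and if, for every $B'\in\mathcal B$, with $\Delta=\gamma_{B'}-\gamma_B$,

(T3) $\ell_B(z)-\ell_{B'}(z)+\eta\ge r|\Delta_{S^c}|$;

(T4) $\ell_B(z)-\ell_{B'}(z)+2\eta\ge\frac\rho2\sum_{j\in S}d_j(z_j)|\Delta_j|$.

A typical point has $|z|\le10\sqrt{mL}\le M$.

**Lemma 3.1:** If $C_0$ is large enough, $\xi$ is typical except with probability $CM^{-20}$.

**Proof:** *(T1) and (T2).* For $h>0$, both $g_j(z)$ and $(\gamma_{B(z)})_j$ lie between

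$$\frac{q(z)-q(z-he_j)-\psi(z)}h\quad\text{and}\quad\frac{q(z+he_j)-q(z)+\psi(z)}h.$$

By Lemma 1.2, this interval has expected length at most $h+2\varepsilon_0/h$. Taking $h=\sqrt{\varepsilon_0}$ gives $E|g(\xi)-\gamma_{B(\xi)}|\le3m\sqrt{\varepsilon_0}$. Since $\varepsilon_0\le M^{-C_0}$, Markov's inequality handles the first two conditions in (T1). Lemma 1.1 handles the third. Summing (3.2) over the boxes shows that (T2) fails with probability at most $e^{-k}\le M^{-20}$.

*(T3).* Condition on $B$ and on the coordinates in $S$. The other coordinates keep their original product law, which we call $\mu'$. In the space of those coordinates, let $K$ be the polyhedron defined by $\ell_{B'}\le\ell_B+\eta$ for all $B'$. Outside $K$ we have $\psi>\eta$.

Let $U$ be the set of points of $K$ that violate (T3). Each $y\in U$ is at distance less than $r$ from a hyperplane defining $K$. Let $n(y)$ be the outer unit normal of the nearest such hyperplane, with ties broken in a fixed order.

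The foot of the perpendicular from $y$ to that hyperplane lies in $K$. The point $y+rn(y)$ lies outside $K$, and this foot is its nearest point in $K$. Thus $y+rn(y)$ determines $n(y)$ and $y$. The map $y\mapsto y+rn(y)$ is therefore an injection of $U$ into $K^c$. It is a translation on each of finitely many pieces, so it preserves Lebesgue measure.

There are at most $e^k$ normals. By Lemma 1.2, all satisfy $n\cdot\nabla V\le2\sqrt k$ except on a set of probability $e^{-k}$. Using (1.2) off that set gives

$$\mu'(U)\le e^{-k}+e^{2r\sqrt k+r^2/2}\,\mu'(K^c).$$

Averaging over the conditioning, (T3) fails with probability at most $e^{-k}+e^{C\sqrt{kL}}\varepsilon_0/\eta$.

*(T4).* Given $z$, form $z'$ by replacing each coordinate $j\in S$, independently with probability $\rho$, by a fresh draw from its marginal conditioned on $B_j$. Then $z'\in B$. If $z$ has law $\mu$, so does $z'$.

Suppose that $z$ satisfies (T1) and (T2) but violates (T4) for some $B'$. Abbreviate $d_j=d_j(z_j)$ and $\varphi_j=\varphi_j(z_j)$, and let $S_1=\{j\in S:d_j\ge\eta/M\}$. Indices outside $S_1$ contribute at most $\eta$ to the right side of (T4). On $S_1$ we have $\varphi_j\le CL$.

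Order $S_1$ by decreasing $d_j|\Delta_j|/\varphi_j$. Let $I$ be the shortest initial segment carrying at least a fraction $\rho$ of $\sum_{S_1}\varphi_j$. Then

$$\sum_{j\in I}d_j|\Delta_j|\ge\rho\sum_{j\in S_1}d_j|\Delta_j|,\qquad|I|\le\sum_{j\in I}\varphi_j\le\rho C_2k+CL\le CL.$$

Consider the event that exactly the coordinates in $I$ are replaced, and that each moves by between $d_j/2$ and $d_j$ in the direction of the sign of $\Delta_j$ (to the right if $\Delta_j=0$). On this event, $\ell_{B'}(z')-\ell_B(z')>\eta$, so $\psi(z')>\eta$. By the lower density bound in Lemma 1.1, its probability is at least

$$(1-\rho)^k\rho^{|I|}\prod_{j\in I}e^{-C\varphi_j}\ge e^{-CL\ln(k/L)}\ge e^{-C\sqrt{kL}}.$$

But $\Pr(\psi(z')>\eta)\le\varepsilon_0/\eta$. Such points $z$ therefore have probability at most $e^{C\sqrt{kL}}\varepsilon_0/\eta$. A large $C_0$ makes this at most $M^{-20}$, here and in the bound for (T3). ☒

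Now draw $\xi$ from $\mu$, independently of the algorithms, and follow the cells of Algorithm 2 that contain it. Write $B=B(\xi)$ and $S=S(B)$. In a regular cell $\Omega$ on this branch, call $j\in S$ **settled** if $\Omega_j$ is bounded and

$$4(\lambda+1)\,w_j\le\rho\,d_j(s)\qquad\text{for all }s\in\Omega_j.\tag{3.3}$$

Let $A\subseteq S$ be the set of indices that are not settled. It depends only on $B$ and $\Omega$. For every $j\notin A$ we have $\Omega_j\subseteq B_j$.

**Definition 3.2:** In round $i$ in $\Omega$, put $\ell=\ell_{u^{i-1}}$ and $a=\gamma_B-g(u^{i-1})$. The round is **good** if

(G1) $(q-\ell)(\xi)\le(q-\ell)(u^i)$,

and if every point $u$ drawn in the round satisfies the following, with $h=u-\xi$:

(G2) $\xi$, $u$ and the mixed point $\xi_S+u_{S^c}$ are typical;

(G3) $|a_{A^c}\cdot h|\le C_1\|a_{A^c}\|$;

(G4) $\sum_{j\in A}h_j^2/w_j^2\le(1+4C_2)k$.

**Lemma 3.2:** For each $n$, the probability that the $n$th round on the branch takes place and is not good is at most $2M^{-9}$.

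**Proof:** Condition on the cells visited and the random choices made on the branch before this round. Then $\xi$ and the $M^9$ new points are independent with law $\mu_\Omega$. By symmetry, (G1) fails with probability at most $M^{-9}$.

Fix one new point $u$. Given $B$ as well, $\xi$ has the product law $\mu_{\Omega\cap B}$, whose marginals outside $A$ are those of $\mu_\Omega$. The mixed point therefore has the same conditional law as $\xi$. Removing the conditioning on $B$, each of the three points in (G2) has law $\mu_\Omega$. The unconditional probability that the round takes place and a given one of them is not typical is thus at most $\Pr(\xi\text{ is not typical})\le CM^{-20}$.

Given $B$, the vector $a$ and the set $A$ are fixed, so (2.4) applies to (G3).

In (G4), bounded sides contribute at most $k$. On the remaining sides in $A$, use $h_j^2\le2\xi_j^2+2u_j^2$. The sum of the $\xi_j^2$ is at most $C_2k$ if $\xi$ is typical. By (3.2), so is the sum of the $u_j^2$, except with probability $e^{-2k}$.

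Summing over the new points gives $M^{-9}+CM^{-11}\le2M^{-9}$. ☒

**Lemma 3.3:** Suppose that round $i$ is good, $\|b^i\|>M^{-4}$ and $\pi^{b^i}(A)\le\rho$. Then

$$\big\|(g(u^i)-\gamma_B)_{A^c}\big\|\le\tfrac1{10}\|b^i\|.$$

**Proof:** Write $u=u^i$, $b=b^i$, $h=u-\xi$, $B'=B(u)$ and $\Delta=\gamma_{B'}-\gamma_B$. The affine functions $\ell_B-\ell$ and $\ell_{B'}-\ell$ have slopes $a$ and $b'=a+\Delta$. By (T1) and (2.2), $|b'-b|\le\eta$ and $\|b'-b\|\le M\eta$.

Let $z=\xi_S+u_{S^c}$, a typical point of $B\cap\Omega$. We estimate $\sigma=\ell_B(z)-\ell_{B'}(z)$ from both sides. Averaging (T3) and (T4), and using (2.2) and (3.3),

$$\sigma+2\eta\ \ge\ \lambda\|\Delta_{S^c}\|+(\lambda+1)\sum_{j\in S\setminus A}w_j|\Delta_j|\ \ge\ \lambda\|\Delta_{A^c}\|+\sum_{j\in S\setminus A}w_j|\Delta_j|.\tag{3.4}$$

On the other hand, (G1) and (T1) give

$$(\ell_B-\ell)(\xi)\le(q-\ell)(\xi)\le(q-\ell)(u)\le(\ell_{B'}-\ell)(u)+\eta.$$

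Since $z=\xi+h_{S^c}=u-h_S$, it follows that

$$\sigma\le\eta+a_{S^c}\cdot h+b'_S\cdot h=\eta+a_{A^c}\cdot h+\Delta_{S\setminus A}\cdot h+b'_A\cdot h.\tag{3.5}$$

We bound the last three terms. By (G3),

$$a_{A^c}\cdot h\le C_1\big(\|b\|+M\eta+\|\Delta_{A^c}\|\big).$$

Settled sides are bounded, so $\Delta_{S\setminus A}\cdot h\le\sum_{j\in S\setminus A}w_j|\Delta_j|$. Finally, (2.3), (G4) and $\pi^b(A)\le L/k$ give $|b_A\cdot h|\le C_3\|b\|$. As $|h|\le2M$, we obtain $b'_A\cdot h\le C_3\|b\|+2M\eta$.

Combining these bounds with (3.4) and (3.5),

$$(\lambda-C_1)\|\Delta_{A^c}\|\le(C_1+C_3)\|b\|+(C_1+5)M\eta.$$

By the choice of $\lambda$, $\|\Delta_{A^c}\|\le\|b\|/20+M\eta$. Replacing $\gamma_{B'}$ by $g(u)$ costs at most another $M\eta$, and $2M\eta\le\|b\|/20$. ☒

**Theorem 3.1:** Suppose that a call of Algorithm 1 on the branch returns an index and that its last two rounds are good. Then the distribution from which the index is drawn gives $A$ probability at least $\rho/2$.

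**Proof:** Let the rounds be $i-1$ and $i$. If the conclusion fails, both $\pi^{b^{i-1}}(A)$ and $\pi^{b^i}(A)$ are at most $\rho$. The cell was not closed, so Lemma 3.3 applies to both rounds. Since

$$b^i=(g(u^i)-\gamma_B)-(g(u^{i-1})-\gamma_B),$$

the condition in Step 3 gives

$$\|b^i_{A^c}\|\le\tfrac1{10}\big(\|b^i\|+\|b^{i-1}\|\big)\le\tfrac3{10}\|b^i\|.$$

Lemma 2.1 and $\rho\le1/20$ give $\|b^i_A\|\le\frac12\|b^i\|$. Hence $\|b^i\|\le\frac45\|b^i\|$, which is impossible because $b^i\ne0$. ☒

## Section 4: The Size of the Discretization

Theorem 3.1 says that a selected cut is useful for $\xi$ with probability at least $L/2k$. We now count how many useful cuts there can be.

**Theorem 4.1:** Let Assumptions 1–3 hold, with $M\ge\max(m,M_0)$ and $20L\le k\le M$. Suppose that some box partition of complexity at most $k$ has gap at most $\exp(-C_0\sqrt{kL})$. There is a constant $C_4$ such that, for

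$$D\ge C_4\,\frac{k^2}L\ln\frac kL,$$

Algorithm 2 returns a partition with expected gap at most $1/M$.

**Proof:** Follow the branch containing $\xi$, and call a selection a **hit** if its index lies in the current set $A$.

Fix $j\in S$. At most one hit on $j$ occurs while its side is $\mathbb R$. At any later hit, (3.3) fails. Since $d_j$ is 1-Lipschitz, this implies

$$\frac{\rho\,d_j(\xi_j)}{8(\lambda+1)}<w_j\le\omega.$$

Each such hit multiplies $w_j$ by at most $1-\beta$. There are therefore at most $C(\ln(1/\rho)+\varphi_j(\xi_j))$ hits on $j$. By (T2), a typical $\xi$ has at most $H=\lceil Ck\ln(k/L)\rceil$ hits in all. We may take $H\ge k$.

Put $J=\lceil8H/\rho\rceil$, so that $J\le M^3$. Choose $C_4$ so that $D\ge J+\lceil4J/\beta\rceil$. We exclude three events.

*Event 1: some round in the first $J$ calls is not good.* There are at most $M^4$ such rounds. By Lemma 3.2, this event has probability at most $2M^{-5}$.

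*Event 2: there are at least $J$ calls, and the first $J$ all return indices and have only good rounds.* Condition on $\xi$ and reveal the random choices in order. Whether a call has only good rounds is known before its index is drawn. If it does, Theorem 3.1 gives a hit with conditional probability at least $\rho/2$. On Event 2, $\xi$ is typical and there are at most $H$ hits. By Chernoff's bound, the probability is at most $\Pr(\mathrm{Bin}(J,\rho/2)\le H)\le e^{-H}$.

*Event 3: the branch reaches depth $D$ with fewer than $J$ selected cuts.* Here we reveal the branch one cut at a time, without conditioning on $\xi$. By Lemma 1.1, each forced cut leads to a regular cell with conditional probability at least $\beta$. There is at most one such success per selected cut. The probability is thus at most $\Pr(\mathrm{Bin}(\lceil4J/\beta\rceil,\beta)\le J)\le e^{-J}$.

The union $\mathcal E$ of these events has probability at most $3M^{-5}$. Outside $\mathcal E$, the branch ends in a cell closed by a call with only good rounds.

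To apply (1.1), assign a plane to each final cell. If the cell was closed in round $i$ and $|u^{i-1}|\le M$, use $\ell_{u^{i-1}}$. Otherwise use the tangent plane at the origin. The residual at $\xi$ is always at most $2|\xi|+2M$. By Cauchy–Schwarz, $\mathcal E$ contributes at most $CM^{-3/2}$ to its expectation.

Outside $\mathcal E$, both $u^i$ and $u^{i-1}$ have length at most $M$. Indeed, each is typical or is the mean of a regular cell containing the typical point $\xi$. By (G1), convexity and (2.2),

$$(q-\ell_{u^{i-1}})(\xi)\le(q-\ell_{u^{i-1}})(u^i)\le b^i\cdot(u^i-u^{i-1})\le2Mm\|b^i\|\le2M^{-2}.$$

The expected gap is at most $CM^{-3/2}+2M^{-2}\le1/M$. ☒

It remains to choose $\hat x$ and to pass from the gap at one decision to the error of the discretized problem. We obtain $\hat x$ from the projected stochastic subgradient method. On a compact convex set of diameter $R$, with unbiased subgradients of length at most $G$, the average of $n$ iterates with a suitable constant step has expected suboptimality at most $RG/\sqrt n$ [13]. We apply this in the variables $(c\cdot x,Tx)$, where $G=\sqrt2$. Each iteration takes one recourse evaluation and one projection.

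**Theorem 4.2:** There are constants $C_5$ and $C_6$, depending only on $\kappa$, with the following property. Let Assumptions 1–3 hold, let $t\ge1$ and $0<\delta\le1/2$, and put

$$M=\lceil(C_5mRt/\delta)^4\rceil,\qquad\varepsilon=M^{-C_5t}.$$

Suppose that error at most $\varepsilon$ is attained by either

a) a mean-cut partition with at most $\varepsilon^{-t}$ cells, or

b) a box partition of complexity at most $t\ln(1/\varepsilon)$.

Then the stochastic subgradient method followed by Algorithm 2 returns $\hat x\in X$ and a mean-cut partition $\mathcal P$ such that $v(\mathcal P)\le v\le F(\hat x)$ always, and

$$F(\hat x)-v(\mathcal P)\le\delta$$

with probability at least $9/10$. The numbers of cells, recourse evaluations and projections are at most $M^{C_6t^4\ln2t}$.

**Proof:** *A comparison partition.* In case a), undo all cuts made in cells of depth $n$ or more. There are at most $\varepsilon^{-t}$ cells of depth $n$. By Lemma 1.1, their union has probability $p\le\varepsilon^{-t}(1-\beta)^n$. Using the tangent plane at the origin on these cells shows that the gap at any decision increases by at most $2\sqrt{pE|\xi|^2}\le C\sqrt{mp}$. This is at most $\varepsilon$ for some $n\le Ct\ln(1/\varepsilon)$.

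In both cases, then, there is a partition $\mathcal B$ with error at most $2\varepsilon$ and complexity at most

$$k=C_7t\ln(1/\varepsilon)=C_7C_5t^2L,$$

where $C_7\ge1$ does not depend on $C_5$. For large $C_5$ we have $20L\le k\le M$ and

$$3\varepsilon=3e^{-C_5tL}\le e^{-C_0\sqrt{C_7C_5}\,tL}=e^{-C_0\sqrt{kL}}.$$

*The procedure.* Run $\lceil800R^2/\varepsilon^2\rceil$ subgradient iterations. By Markov's inequality, $F(\hat x)\le v+\varepsilon$ with probability at least $19/20$. When this holds,

$$\operatorname{gap}(\mathcal B)\le F(\hat x)-v(\mathcal B)\le3\varepsilon.$$

Run Algorithm 2 with $D=\lceil C_4(k^2/L)\ln(k/L)\rceil=O(t^4L\ln2t)$. The stated counts follow. By Theorem 4.1, its output has gap at most $\delta_1=20/M$ with conditional probability at least $19/20$.

*The lower bound.* Suppose that both steps succeed. Let $\Phi$ be as in Lemma 1.2, and put

$$\Phi_{\mathcal P}(h)=\sum_{\Omega\in\mathcal P}\mu(\Omega)\,q(\bar\xi_\Omega+h).$$

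If $\gamma$ is a subgradient of $\Phi_{\mathcal P}$ at 0, then for every $h$,

$$\Phi(0)-\delta_1+\gamma\cdot h\le\Phi_{\mathcal P}(h)\le\Phi(h)\le\Phi(0)+\nabla\Phi(0)\cdot h+|h|^2/2.$$

Taking $h=\gamma-\nabla\Phi(0)$ gives $|\gamma-\nabla\Phi(0)|\le\sqrt{2\delta_1}$.

Now let $x\in X$, $h=T(\hat x-x)$ and $s=c\cdot(x-\hat x)+\nabla\Phi(0)\cdot h$. For $0\le\tau\le1$,

$$-\varepsilon\le F(\hat x+\tau(x-\hat x))-F(\hat x)\le\tau s+\tau^2R^2/2.$$

Taking $\tau=\sqrt{2\varepsilon}/R$ gives $s\ge-R\sqrt{2\varepsilon}$. Therefore

$$F_{\mathcal P}(x)\ge F(\hat x)-\delta_1-R\sqrt{2\delta_1}-R\sqrt{2\varepsilon}\ge F(\hat x)-\delta.$$

Minimizing over $x$ completes the proof. ☒

**Corollary 4.1:** Let Assumptions 1–3 hold and let $t\ge1$. Suppose that, for every $\varepsilon\in(0,1/2]$, some mean-cut partition with at most $(mR/\varepsilon)^t$ cells has error at most $\varepsilon$. Then, for every $\delta\in(0,1/2]$, the procedure attains error $\delta$ with probability at least $9/10$, using $(mRt/\delta)^{O(t^4\ln2t)}$ cells and recourse evaluations.

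**Proof:** Apply Theorem 4.2 with $2t$ in place of $t$. Its value of $\varepsilon$ is at most $1/mR$, so $(mR/\varepsilon)^t\le\varepsilon^{-2t}$. ☒

## Section 5: Two Examples

In both examples $X=\{0\}$. The first shows that Theorem 4.2 covers problems in which every random element matters. Let $\xi_0,\dots,\xi_n$ be independent standard normal variables, and let

$$Q(z)=\frac12\max_{1\le j\le n}\Big\{\frac{jz_0}n-\frac{j^2}{2n^2}+\frac{|z_j|}{n^3}\Big\}.$$

The first two terms in braces sum to $z_0^2/2-(nz_0-j)^2/2n^2$. If every $|z_j|\le n/4$, the maximum is therefore attained at one of the two indices nearest to $nz_0$.

Cut $\xi_0$ on a grid containing the points $j/n$. Within each piece, cut only the two corresponding variables. Grids of spacing $\varepsilon/C$ on $[-1/\varepsilon,1/\varepsilon]$ give $O(\varepsilon^{-6})$ boxes when $\varepsilon\le1/n$, and error at most $\varepsilon/2+e^{-n^2/C}$. For large $n$, hypothesis b) thus holds with $t=7$ and $\delta=n^{-5}$, and our procedure is polynomial in $n$.

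On the other hand, if some $\xi_j$ with $j\ge1$ is never cut, the bound is no better than the one obtained by replacing $\xi_j$ by zero. That replacement loses $|\xi_j|/2n^3$ whenever $|n\xi_0-j|\le1/4$ and the other variables are at most $n/4$ in absolute value. The error is then at least $n^{-4}/C$. A product grid needs at least $2^n$ cells to reach error $n^{-5}$.

The second example concerns Assumption 3. Hiller assumes only a positive continuous density on a bounded interval. With that assumption alone, Theorem 4.2 has no analogue with constants independent of the density.

**Theorem 5.1:** Let $m=4^k$ with $k$ a large integer, let $0<\varepsilon\le1/10$, and put $N=m^{(\log_2m)/16}$. There is a family of problems satisfying Assumptions 1 and 2, with one common marginal density that is positive and continuous on $[-1,1]$, and with a choice of subgradients, such that:

a) each problem has a mean-cut partition with $\sqrt m$ cells and error at most $\varepsilon$;

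b) any randomized procedure that accesses $Q$ only through at most $N$ recourse evaluations, and returns at most $N$ boxes, has error at least $1/4$ with probability at least $1/2$ on some problem of the family.

**Proof:** Choose a symmetric density with $E|\xi_1|\ge1-\varepsilon$. Put $n=\sqrt m$, and let $z^*_1\ge z^*_2\ge\cdots$ be the sorted absolute values of the entries of $z$. For each set $S$ of $k$ indices, define

$$Q_0(z)=\frac{z_1^*}2+\frac1{2n}\sum_{i\le n}z_i^*,\qquad Q_S(z)=\max\Big\{Q_0(z),\ \frac1k\sum_{j\in S}|z_j|\Big\}.$$

Each $Q_S$ is a polyhedral norm bounded by $z_1^*$, and hence a 1-Lipschitz recourse function. Wherever $Q_S=Q_0$, let an evaluation return a subgradient of $Q_0$ that does not depend on $S$.

We have $1-\varepsilon\le v\le1$. Cutting every coordinate in $S$ at zero gives $2^k$ cells and a lower bound of at least $1-\varepsilon$. This proves a).

An interval of marginal probability $p$ has a conditional mean of absolute value at most $\min\{1,(1-p)/p\}\le2\ln(1/p)$. Hence $Q_0(\bar\xi_B)\le\frac12+\frac1n\ln(1/\mu(B))$ for every box. Any partition into at most $N$ boxes therefore satisfies

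$$\sum_B\mu(B)Q_0(\bar\xi_B)\le\frac12+\frac{\ln N}n\le0.6.\tag{5.1}$$

Choose $S$ uniformly at random and fix a point $z$. We have $Q_S(z)=Q_0(z)$ unless at least half of $S$ lies among the indices of the $n$ largest $|z_j|$. This exception has probability at most $2^k(n/m)^{k/2}=2^{k-k^2/2}$.

Run the procedure on $Q_0$, within its budget. Its evaluation points and the means of its boxes form a set of at most $2N=2^{1+k^2/4}$ points, independent of $S$. With probability at least $1/2$, $Q_S$ agrees with $Q_0$ at all of them. The procedure then returns the same partition for $Q_S$, and (5.1) shows that its error is at least $0.3$. Averaging over $S$ proves b). ☒

## Conclusion

For complete recourse and independent right-hand sides with a normal component, the partition index can be chosen well without knowing which random elements matter. If mean cuts can achieve every accuracy with polynomially many cells, a rule based on sampled dual multipliers does so with polynomially many recourse evaluations. Freely placed cuts, and even box partitions that do not come from successive cuts, give no larger class of polynomially discretizable problems, as long as each box restricts only logarithmically many variables.

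The result leaves three questions open. We do not know the best exponent in place of $t^4\ln2t$. We compute the first-stage decision beforehand, whereas Hiller updates it by solving each discretized problem, and we have not analyzed that variant. Finally, Theorem 5.1 uses densities concentrated near the ends of their support, so it does not decide whether a polynomial guarantee holds for uniform marginals.
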